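# STEADY-STATE IPA WHEN THE DERIVATIVE DOES NOT REGENERATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study infinitesimal perturbation analysis (IPA) of steady-state means when the simulated process regenerates but its derivative does not. Suppose that IPA is valid pathwise over finite horizons, and that a linear recursion carries the derivative across i.i.d. cycles. Under moment, continuity and nondegeneracy conditions on one cycle, we express the gradient through means of pathwise cycle quantities. This yields strongly consistent, root-$n$ estimators that use no likelihood ratios and can work even when the sample derivative grows exponentially. Subject to regularity conditions, the formula covers commuting generalized semi-Markov processes that regenerate through exponential clock stages. For these processes we also classify the limiting behavior of ordinary IPA, which may be consistent, converge in law to an Itô integral, or diverge like the square root of the run length.

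## 1 INTRODUCTION

Glasserman and Glynn (1992) point out a difference between the two main methods of steady-state gradient estimation. Likelihood ratio methods use only regeneration of the process. Their consistency proofs for IPA need the derivative to regenerate as well. In a recursion, this happens when a Jacobian vanishes. In a generalized semi-Markov process (GSMP), it happens when all clocks are set afresh. Their Example 3.1, a superposition of two Poisson processes, shows that the stronger property can fail.

This raises two questions. Can the gradient still be recovered from sample derivatives? And does the usual IPA estimator really fail? We give three results.

1. Under conditions (A1)–(A4) on a single cycle, the gradient at every parameter value is an explicit function of means of pathwise cycle quantities (Theorem 2.1). The derivative process need not be stable. The conditions hold for commuting GSMPs that satisfy the regeneration and regularity assumptions (B2)–(B3) (Theorem 3.3).

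2. For these GSMPs we find the limit laws of ordinary IPA. We obtain a necessary and sufficient condition for its consistency, provided the cost function does not take its own steady-state mean as a value (Theorem 4.2). The estimator diverges already for an M/M/1 queue fed by two streams.

3. Suppose also that the state space is finite and irreducible and that lifetimes have full support. Then ordinary IPA, for a nontrivial steady-state probability and the scale of one clock, is consistent if and only if some state has a single active event (Corollary 4.5).

The closest earlier results are those of Glasserman, Hu and Strickland (1991) and Glasserman (1993), which rest on regeneration of the derivative. The same device is used in recent work such as Dong, Light and Tong (2026). Heidelberger et al. (1988) give necessary and sufficient conditions for consistency in a class of regenerative processes. Cao (1995) classifies GSMPs by which events can affect which others, and our lineages are related to his event-coupling trees. Other recent methods differentiate the transition law: Ni (2025) damps an unstable derivative and compensates with a likelihood ratio term, and Wang and Rhee (2026) combine scores with couplings. Further credits appear where the ideas are used.

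## 2 A REGENERATIVE GRADIENT FORMULA

### 2.1 Conditions

Let $\theta$ range over a compact interval $\Theta$, with one-sided derivatives at its ends. All random quantities are jointly measurable in $\theta$ and the sample point. We usually suppress $\theta$.

Cycle $k$ has length $T_k>0$ and ends at $S_k=T_1+\cdots+T_k$. The derivative information that survives cycle $k$ is a column vector $\Delta_k\in\mathbb R^d$, with

$$\Delta_0=0,\qquad \Delta_k=A_k\Delta_{k-1}+b_k. \tag{2.1}$$

The cycle also carries three finite signed measures on $[0,T_k]$. The measure $C_k$ records cost. The derivative of cost is recorded by $H_k+\eta_k\Delta_{k-1}$, where $H_k$ is the part generated within the cycle and $\eta_k$ is row-vector valued. Shift $C_k$ and $H_k+\eta_k\Delta_{k-1}$ by $S_{k-1}$ and sum over $k$, to get measures $\mathsf C$ and $\mathsf D$ on $[0,\infty)$.

We drop the subscript for a generic cycle. A measure used as a number or vector stands for its total mass, and $\|\cdot\|$ is total variation. Put

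$$m=\frac{EC}{ET},\qquad Q=EA,\qquad \eta^*=\int t\,\eta(dt).$$

Thus $m$ is the steady-state mean. We assume:

**(A1)** For each $\theta$, the cycles $(T_k,C_k,H_k,\eta_k,A_k,b_k)$ are i.i.d.

**(A2)** For all $\lambda,t>0$ and $\theta_1<\theta_2$, almost surely,
$$\Big[\int_{[0,t]}e^{-\lambda s}\,\mathsf C(ds)\Big]_{\theta_1}^{\theta_2}=\int_{\theta_1}^{\theta_2}\int_{[0,t]}e^{-\lambda s}\,\mathsf D(ds)\,d\theta .$$

**(A3)** At each fixed $\theta$, almost surely, $T,A,b$ and the integrals of continuous functions against $H$ and $\eta$ are continuous in $\theta$. Also $\sup_\theta E\Gamma^2<\infty$, where
$$\Gamma=\|C\|+\|H\|+|b|+(1+T)(1+|A|+\|\eta\|).$$

**(A4)** There is a matrix $\Pi$, continuous in $\theta$, such that $(I-Q)\Pi=0$, $(E\eta)\Pi=0$, and $M=I-Q+E[TA]\,\Pi$ is invertible.

Condition (A2) is pathwise validity of IPA over finite horizons. If $1$ is not an eigenvalue of $Q$, then (A4) holds with $\Pi=0$. A nonzero $\Pi$ is needed for GSMPs, where $Q$ is stochastic.

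### 2.2 The Formula

**Theorem 2.1.** Under (A1)–(A4), $m$ is continuously differentiable, and at every $\theta$,

$$m'=\frac{EH+w\,Eb}{ET},\qquad w=\big(E\eta-E\eta^*\,\Pi\big)M^{-1}. \tag{2.2}$$

Moreover, $w(I-Q)=E\eta$.

The proof discounts heavily enough to make IPA converge, then removes the discount by analytic continuation. Ruelle (2005) uses analytic continuation of a divergent response series for certain interval maps.

**Proof.** For $\operatorname{Re}\lambda>0$ define
$$p_\lambda=Ee^{-\lambda T},\quad Q_\lambda=E[e^{-\lambda T}A],\quad b_\lambda=E[e^{-\lambda T}b],\quad H_\lambda=E\int e^{-\lambda t}H(dt),$$
and define $\eta_\lambda$ and $C_\lambda$ like $H_\lambda$. These are analytic in $\lambda$, and $|p_\lambda|<1$. By (A3), $p_\lambda,Q_\lambda,b_\lambda,H_\lambda,\eta_\lambda$ are jointly continuous in $(\lambda,\theta)$. Write $w_\lambda=\eta_\lambda(I-Q_\lambda)^{-1}$ when the inverse exists.

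*Large discounts.* By Dini's theorem there is $\lambda_1$ with $E[e^{-\lambda T}|A|]\le 1/2$ for all $\theta$ and all real $\lambda\ge\lambda_1$. For such $\lambda$,
$$E[e^{-\lambda S_k}|\Delta_k|]\le \tfrac12E[e^{-\lambda S_{k-1}}|\Delta_{k-1}|]+p_\lambda^{k-1}E|b| .$$
Summing over $k$ shows that $E\int e^{-\lambda s}|\mathsf D|(ds)$ is bounded in $\theta$. The vectors $x_k=E[e^{-\lambda S_k}\Delta_k]$ satisfy $x_k=Q_\lambda x_{k-1}+p_\lambda^{k-1}b_\lambda$, so
$$\sum_k x_k=\frac{(I-Q_\lambda)^{-1}b_\lambda}{1-p_\lambda}.$$
Taking expectations in (A2) and letting $t\to\infty$ gives

$$\Big[\frac{C_\lambda}{1-p_\lambda}\Big]_{\theta_1}^{\theta_2}=\int_{\theta_1}^{\theta_2}\frac{H_\lambda+w_\lambda b_\lambda}{1-p_\lambda}\,d\theta . \tag{2.3}$$

*Small discounts.* By (A4) and the uniform integrability in (A3), as $\lambda\downarrow0$,
$$(I-Q_\lambda)(I+\Pi/\lambda)=I-Q_\lambda+\frac{Q-Q_\lambda}{\lambda}\,\Pi\ \to\ M,$$
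$$\eta_\lambda(I+\Pi/\lambda)=\eta_\lambda+\frac{\eta_\lambda-E\eta}{\lambda}\,\Pi\ \to\ E\eta-E\eta^*\,\Pi,$$
uniformly in $\theta$. Hence there is $\lambda_0>0$ such that $I-Q_\lambda$ is invertible for all $\theta$ and $0<\lambda\le\lambda_0$, and $w_\lambda\to w$ uniformly. Letting $\lambda\downarrow0$ in $w_\lambda(I-Q_\lambda)=\eta_\lambda$ gives $w(I-Q)=E\eta$.

*Continuation.* Fix $\theta_0$. The zeros of $\lambda\mapsto\det(I-Q_\lambda(\theta_0))$ in the right half-plane are isolated, so some path there joins $\lambda_0$ to $\lambda_1$ and avoids them. The determinant is nonzero on this path for all $\theta$ in a closed neighborhood $\Theta_0$ of $\theta_0$.

Take $0<\varepsilon\le\lambda_0$. The union of the path and $[\varepsilon,\lambda_0]$ has a connected open neighborhood on which the determinant is nonzero for all $\theta\in\Theta_0$. For $\theta_1,\theta_2\in\Theta_0$, both sides of (2.3) are analytic on this neighborhood, and they agree on a real segment starting at $\lambda_1$. So (2.3) holds at $\lambda=\varepsilon$.

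Multiply (2.3) by $\lambda$ and let $\lambda\downarrow0$. Since $(1-p_\lambda)/\lambda\to ET$ uniformly, $m(\theta_2)-m(\theta_1)$ is the integral of $(EH+w\,Eb)/ET$, which is continuous in $\theta$. □

**Corollary 2.2.** Suppose (A1)–(A4) hold either with $\Pi=0$, or with $A$ a stochastic matrix and $\Pi$ the Cesàro limit of the powers of $Q$. Form $\hat m'_n$ by replacing each expectation in (2.2), including those defining $Q$, $\Pi$ and $M$, by its average over $n$ cycles. Then $\hat m'_n\to m'$ a.s., and $\sqrt n(\hat m'_n-m')$ converges in law to a centered normal variable.

**Proof.** In the second case the sample mean of the $A_k$ eventually has the same zero pattern as $Q$. Among stochastic matrices with a given zero pattern, $\Pi$ is a smooth function of $Q$, since its entries are products of absorption probabilities and stationary probabilities. In both cases, then, $\hat m'_n$ is eventually a smooth function of means of i.i.d. square-integrable vectors. Apply the strong law and the delta method. □

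### 2.3 Recursions with Additive Noise

Consider a chain in $\mathbb R^d$ given by
$$W_{n+1}=x_n+\xi_n,\qquad x_n=\phi(\theta,W_n,U_n),$$
with cost $f(W_n)$. Here $\{U_n\}$ and $\{\xi_n\}$ are independent i.i.d. sequences not depending on $\theta$, and $\phi(\cdot,\cdot,u)$ and $f$ are continuously differentiable. Suppose the density $\psi$ of $\xi_n$ satisfies $\psi(y-x)\ge s(x)\nu(y)$ for all $y$ and all $x$ in the range of $\phi$, where $s\ge0$ is continuous and $\nu$ is an a.e. continuous probability density.

Draw $W_0$ from $\nu$. Following Mykland, Tierney and Yu (1995), use an independent uniform variable to declare time $n+1$ a regeneration with probability $s(x_n)\nu(W_{n+1})/\psi(\xi_n)$. Given a regeneration and the history up to $(W_n,U_n)$, the state $W_{n+1}$ has density $\nu$.

Let $\Delta_k=W'_{S_k}$. The chain rule gives $W'_n=\Phi_n\Delta_{k-1}+g_n$ for $S_{k-1}\le n\le S_k$, where $\Phi_n$ and $g_n$ are functions of $(W_i,U_i)$, $S_{k-1}\le i<n$. Their values at $n=S_k$ define $A_k$ and $b_k$. For $S_{k-1}\le n<S_k$, the measures $C_k,H_k,\eta_k$ put masses $f(W_n)$, $\nabla f(W_n)g_n$, $\nabla f(W_n)\Phi_n$ at $n-S_{k-1}$.

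**Corollary 2.3.** Suppose $\sup_\theta E\Gamma^2<\infty$. At every $\theta$ for which $1$ is not an eigenvalue of $Q$,
$$m'=\frac{EH+E\eta\,(I-Q)^{-1}Eb}{ET},$$
and the conclusions of Corollary 2.2 hold.

**Proof.** Cycle $k$ is a function of its pairs $(W_i,U_i)$, $S_{k-1}\le i<S_k$, and not of $W_{S_k}$. This gives (A1), and (A2) is the chain rule. At a fixed $\theta$, almost surely, every $W_n$ is a continuity point of $\nu$ and no regeneration test is tied. So $T$ is locally constant, and (A3) follows. Apply Theorem 2.1 with $\Pi=0$ on a small interval. □

**Example 2.4.** Let $W_{n+1}=\theta\sin W_n+\xi_n$, with $3\le\theta\le4$, $\xi_n$ uniform on $[-50\pi,50\pi]$, and $f(x)=x^2$. The support of the transition law moves with $\theta$, so there is no likelihood ratio.

Ordinary IPA fails too. Modulo $2\pi$, the states $W_1,W_2,\dots$ are i.i.d. uniform and independent of $W_0$. With $\pi_n=\prod_{i=1}^{n-1}\theta\cos W_i$,
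$$W_n'=\pi_n\Big(\sin W_0+\sum_{i=1}^{n-1}\frac{\sin W_i}{\pi_{i+1}}\Big).$$
Since $n^{-1}\log|\pi_n|\to\log(\theta/2)>0$, the series converges. Its sum is independent of $\sin W_0$, so the bracket has a nonzero limit. Thus $|W_n'|$ grows exponentially, a.s.

Now take $\nu$ uniform on $[-50\pi+4,50\pi-4]$ and $s=1-q$, where $q=4/(50\pi)$. Then $T$ is geometric and $\Gamma\le\text{const}\cdot T4^T$, which is square integrable because $16q<1$. Separating the case $T=1$ gives
$$|Q|\le\frac4{50\pi-4}+\sum_{n\ge2}4^nq^{n-1}<\frac12 .$$
So Corollary 2.3 applies at every $\theta$.

## 3 DISCRETE-EVENT SYSTEMS

### 3.1 Sample Derivatives

Consider a GSMP with countably many states and finitely many events. In state $s$, a nonempty set $\mathcal E(s)$ of events is active. Each occurrence of an event carries a discrete routing mark. An event together with one of its possible marks is a *move*, and the move $a$ takes $s$ to a state $s\cdot a$.

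The successive marks of each event are i.i.d. and do not depend on $\theta$. Its successive lifetimes $X(\theta)$ are i.i.d. positive $C^1$ functions, with a continuous distribution for each $\theta$. All these sequences are independent. When $\alpha$ takes $s$ to $s'$, new clocks are set for the events of $\mathcal E(s')\setminus(\mathcal E(s)\setminus\{\alpha\})$. We assume the noninterruption and commuting conditions of Glasserman (1991), in pathwise form:

**(B1)** If $a$ and $a'$ are moves of distinct events active in $s$, then each remains possible after the other, and $s\cdot aa'=s\cdot a'a$.

A *word* is a finite sequence of moves. Say that $z$ *covers* $x$ if, for every event, its marks in $x$ form an initial segment of its marks in $z$. Condition (B1) gives the exchange property of Keller (1975):

**(E)** If $x$ and $z$ are feasible at $s$ and $z$ covers $x$, then $x$ extends to a feasible word $xy$ with the same marks as $z$, event by event, and $s\cdot xy=s\cdot z$.

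To see this, commute the first move of $x$ to the front of $z$ and use induction. In particular, once the marks are fixed, the state is a function of the event counts.

Let $\tau_n$ be the epoch of the $n$-th event, $Y_n$ the state it produces, and $Z_t$ the state at time $t$. Cost accrues at rate $f(Z_t)$. Put
$$d_n=f(Y_{n-1})-f(Y_n).$$
The *parent* of an event is the event that set its clock, so $\tau_n$ is the sum of the lifetimes along a line of ancestors. At a fixed $\theta$ there are a.s. no ties, and $\tau_n'$ is the corresponding sum of lifetime derivatives. The next lemma is a version of Glasserman's continuity theorem.

**Lemma 3.1.** Assume (B1) and fix the marks. Let the lifetimes be positive $C^1$ functions of a parameter in a compact interval, and suppose that for each event their minima have infinite sum. Then $\int_0^te^{-\lambda s}f(Z_s)\,ds$ is Lipschitz in the parameter. Where the epochs are distinct and differ from $t$, its derivative is $\sum_{\tau_n\le t}e^{-\lambda\tau_n}d_n\tau_n'$.

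**Proof.** Only finitely many lifetimes can start by time $t$, uniformly in the parameter. Compare two runs in which these differ by at most $\delta$, identifying events by type and occurrence number. We claim that the $n$-th event of the first run, if $\tau_n\le t$, occurs in the second by time $\tau_n+n\delta$.

Suppose its clock was set at $\tau_j$, where $0\le j<n$. By induction, the word of the second run at time $\tau_j+j\delta$ covers the first $j$ moves of the first run. By (E) and noninterruption, the clock has been set in the second run by then. The claim follows.

By symmetry, each epoch truncated at $t$ is Lipschitz. Since the state depends only on the counts, the integral is Lipschitz too. Away from ties the order of events is locally constant, which gives the derivative. □

### 3.2 Regeneration

We allow clocks to keep running through a regeneration.

**(B2)** There is a transition $s^*\to s^\circ$, caused by an event $\alpha^*$, such that every other event $\alpha$ in $R=\mathcal E(s^*)$ has lifetimes of the form
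$$X(\theta)=X^\circ(\theta)+\iota\,\xi/\mu_\alpha(\theta).$$
Here $\iota\in\{0,1\}$, the functions $X^\circ\ge0$ and $\mu_\alpha>0$ are $C^1$, $\mu_\alpha$ is nonrandom, and $\xi$ is unit exponential and independent of $(X^\circ,\iota)$.

A clock with $\iota=1$ is in its *exponential stage* once $X^\circ$ has elapsed. A *regeneration* is an occurrence of the transition in (B2) while all other clocks of $R$ are in their exponential stages. We start at a regeneration, so $Y_0=s^\circ$ and the initial lifetimes of those clocks are $\xi/\mu_\alpha$.

The case $R=\{\alpha^*\}$ is the one discussed by Glasserman and Glynn (1992, Section 3.4), in which all clocks are new. Condition (B2) also allows exponential lifetimes. It allows location-scale families whose density dominates a multiple of an exponential density on a half-line, such as scaled gamma and lognormal lifetimes. Moka and Juneja (2015) use exponential components in a similar way to obtain regenerations.

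At a regeneration, define one *thread* for each element of $R$. Thread $\alpha^*$ is the regenerating event, and the other threads are the surviving clocks. Every later event or clock descends from exactly one thread.

Let $\Delta_k(\alpha^*)=S_k'$. For a surviving clock $\alpha$, let $\Delta_k(\alpha)$ be the derivative it has accrued so far. This is the derivative of the epoch at which its exponential stage began, plus $-\mu_\alpha'/\mu_\alpha$ times the time it has spent in that stage. For event $n$ in cycle $k$, we then have
$$\tau_n'=\Delta_{k-1}(\alpha(n))+g_n,$$
where $\alpha(n)$ is its ancestral thread at the start of the cycle and $g_n$ is determined by the cycle. Likewise (2.1) holds, where row $\alpha$ of $A_k$ has a single $1$, in the column of the ancestor of thread $\alpha$. In particular, $Q$ is stochastic.

The measure $H_k$ puts mass $d_ng_n$ at $\tau_n-S_{k-1}$. The measure $\eta_k$ puts mass $d_n$ at the same point, in coordinate $\alpha(n)$. Finally, $C_k(dt)=f(Z_{S_{k-1}+t})\,dt$.

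For a cycle with $N$ events, let
$$\Lambda=T+\sum_{n=0}^N(1+|f(Y_n)|)+\sum|X'|.$$
The last sum is over clocks set in the cycle, with $X^\circ$ in place of $X$ for events of $R\setminus\{\alpha^*\}$. We assume:

**(B3)** $\sup_\theta E\Lambda^4<\infty$, and the zero pattern of $Q$ does not depend on $\theta$.

Both parts are automatic for a finite irreducible system with exponential lifetimes and $C^1$ rates.

### 3.3 Validity of the Formula

Let $\Pi$ be the Cesàro limit of the powers of $Q$. The main point is the following identity. It comes from the fact that delaying one clock cannot change the long-run cost.

**Lemma 3.2.** Under (B1)–(B3), $(E\eta)\Pi=0$. Also $w_\lambda\mathbf 1\to f(s^\circ)-m$ as $\lambda\downarrow0$.

**Proof.** The cycles are i.i.d., by the memoryless property. For $\lambda>0$ put
$$F=\int_0^\infty e^{-\lambda t}f(Z_t)\,dt,\qquad K=\sum_ne^{-\lambda\tau_n}|d_n|.$$
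As $\lambda\downarrow0$, $\lambda F\to m$ and $\lambda K$ tends to a constant $\kappa$, both in $L^1$. Indeed, for a nonnegative regenerative reward the Abel means converge a.s. and in expectation to the same constant, so Scheffé's lemma applies.

Let $K_\alpha$ be the sum of $e^{-\lambda\tau_n}d_n$ over descendants of the initial thread $\alpha$. Summing by cycles gives $w_\lambda(\alpha)=\sum_{k\ge0}(\eta_\lambda Q_\lambda^k)(\alpha)=EK_\alpha$.

Fix $\alpha\ne\alpha^*$, and let $X$ be its initial lifetime, which is exponential with rate $\mu=\mu_\alpha$. Adding $x$ to $X$ produces the same law as conditioning on $X>x$. Apply Lemma 3.1 with parameter $x$, take expectations, and let $t\to\infty$. This gives
$$E[F\mid X>\varepsilon]-EF=\int_0^\varepsilon e^{\mu x}\big(w_\lambda(\alpha)-E[K_\alpha;X\le x]\big)\,dx .$$
After multiplication by $\lambda$, the left side tends to $0$. Since $|K_\alpha|\le K$,
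$$\limsup_{\lambda\downarrow0}\lambda|w_\lambda(\alpha)|\le\kappa\Pr(X\le\varepsilon).$$
As $\varepsilon$ is arbitrary, $\lambda w_\lambda(\alpha)\to0$.

Summation by parts gives $\sum_\alpha K_\alpha=f(s^\circ)-\lambda F$. This proves the second assertion, and shows that $\lambda w_\lambda(\alpha^*)\to0$ too. Finally,
$$\eta_\lambda\Pi=w_\lambda(I-Q_\lambda)\Pi=w_\lambda(Q-Q_\lambda)\Pi\to0,$$
because $Q-Q_\lambda=O(\lambda)$. □

**Theorem 3.3.** Under (B1)–(B3), $m$ is continuously differentiable and (2.2) holds at every $\theta$. The estimator of Corollary 2.2 is strongly consistent and asymptotically normal.

**Proof.** We have noted (A1). Lemma 3.1 and Fubini's theorem give (A2).

At a fixed $\theta$, almost surely, no two events coincide, and no occurrence of $\alpha^*$ coincides with the start of an older clock's exponential stage. So the event sequence of the first cycle is locally constant. Also $|g_n|$ and $|b|$ are at most a constant times $\Lambda$, so $\Gamma\le\text{const}\cdot\Lambda^2$. This gives (A3).

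The constant zero pattern makes $\Pi$ continuous. By Lemma 3.2, it remains to show that $M$ is invertible. Suppose $xM=0$. Multiplying on the right by $\Pi$ gives $xE[TA]\Pi=0$, and hence $x=xQ$. So $x=\sum_i x_i\pi_i$, where the $\pi_i$ are the stationary laws of the recurrent classes of $Q$. Since $E[TA]$ has the zero pattern of $Q$, the vector $\pi_iE[TA]\Pi$ is a positive multiple of $\pi_i$. Therefore every $x_i$ is zero. □

## 4 THE ORDINARY IPA ESTIMATOR

Assume (B1)–(B3) and fix $\theta$. Let $\bar f_n=\tau_n^{-1}\int_0^{\tau_n}f(Z_t)\,dt$. The ordinary estimator, as in equation (13) of Glasserman and Glynn (1992) with horizon $\tau_n$, is $G_n=\bar f_n'$. Thus

$$\tau_nG_n=\sum_{l=0}^{n-1}(f(Y_l)-\bar f_n)(\tau'_{l+1}-\tau'_l)=\sum_{l=1}^nd_l\tau_l'+(f(Y_n)-\bar f_n)\tau_n' . \tag{4.1}$$

### 4.1 Lineages

Let $r$ be the least rank of a finite product of possible values of $A$. Products are written with later cycles on the left. We use standard facts about finite semigroups to group the cycles so that the product over each group is constant.

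**Lemma 4.1.** There are an idempotent matrix $P$ of rank $r$ and a grouping of consecutive cycles into independent blocks $0,1,2,\dots$ with the following properties. Blocks $1,2,\dots$ are identically distributed, and the product of the $A_k$ over each of them is $P$. The product over block $0$ has $P$ as a left factor. The sum $\tilde\Lambda_i$ of $\Lambda$ over block $i$ has a finite fourth moment.

**Proof.** The possible products form a finite semigroup. Some power $P$ of an element of rank $r$ is therefore idempotent, and it has rank $r$ by minimality. Let $\omega$ be a string of possible values of $A$ with product $P$.

Cut the cycles into i.i.d. pieces, ending each piece as soon as its matrices end in $\omega\omega$. Given all the matrices, the cycles are independent, and the law of each depends only on its own matrix. So the last $|\omega|$ cycles of a piece are independent of the rest of it. Move every cut back by $|\omega|$ cycles. The new pieces are independent, and we take the first as block $0$. The others are identically distributed, and each begins and ends with disjoint copies of $\omega$.

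The products over these pieces have the form $PXP$ and rank $r$, so they act invertibly on the range of $P$. They therefore generate a finite group with identity $P$. Merge successive pieces until their product is $P$, and repeat. The number merged is a return time of a random walk on a finite group. Hence the number of cycles in a block has all moments. Conditioning on the matrices, which take finitely many values, and using Minkowski's inequality gives the fourth moment. □

Write $(Px)(\alpha)=x(j(\alpha))$. The map $j$ is idempotent, and its range $J$ has $r$ elements. If event $l$ of block $i\ge1$ descends from thread $\alpha$ at the start of that block, its *lineage* is $j_l=j(\alpha)$. The product over block $0$ has rank $r$, so exactly $r$ initial threads have descendants after block $0$. The lineages are their families, and each contains infinitely many events.

Let $B_i\in\mathbb R^J$ be the restriction to $J$ of $\Delta$ at the end of block $i$. For $i\ge1$, let $L_i$ be the duration of block $i$, and put
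$$v_i=B_i-B_{i-1},\qquad u_i(j)=\sum_{l\text{ in block }i,\ j_l=j}d_l .$$
The triples $(L_i,u_i,v_i)$ are i.i.d. Since a block starts and ends in $s^\circ$, we have $u_i\cdot\mathbf 1=0$. Define
$$c=\frac{Ev}{EL},\qquad \chi=\operatorname{tr}\big(\operatorname{Cov}(u)\operatorname{Cov}(v)\big).$$
Thus $c(j)$ is the rate at which lineage $j$ accumulates derivative.

### 4.2 Limit Laws

**Theorem 4.2.** Assume (B1)–(B3).

(i) Suppose the components of $c$ are not all equal. Then
$$G_n/\sqrt{\tau_n}\Rightarrow N(0,\sigma^2),\qquad \sigma^2=\frac{E(u\cdot c)^2}{3\,EL}.$$
If $f$ does not take the value $m$, then $G_n$ does not converge in probability, even when $\sigma=0$.

(ii) Suppose the components of $c$ are equal and $\chi>0$. Then
$$G_n\Rightarrow m'+\frac1{EL}\int_0^1V\cdot dU,$$
where $(U,V)$ is a centered Brownian motion with the covariance matrix of $(u,v)$. The limit has mean $m'$ and variance $\chi/(2(EL)^2)$.

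(iii) Suppose the components of $c$ are equal and $\chi=0$. Then $G_n\to m'$ a.s. This is always the case when $r=1$.

In particular, if $f$ does not take the value $m$, weak and strong consistency of $G_n$ are both equivalent to the hypothesis of (iii).

Glynn and Olvera-Cravioto (2019) obtain Gaussian and stochastic-integral limits of this kind for likelihood ratio estimators.

**Proof.** *Step 1: $Eu=0$.* Let $\zeta_k=\eta_k+wA_k-w$. By Theorem 2.1 these i.i.d. vectors have mean zero. With $A_{1:k}=A_k\cdots A_1$ and $A_{1:0}=I$,
$$\sum_{i\le k}\eta_iA_{1:i-1}=\sum_{i\le k}\zeta_iA_{1:i-1}+w(I-A_{1:k}).$$
The right side is a martingale with bounded increment variances, plus a bounded term, so it is $o(k)$ a.s. Coordinate $\alpha$ of the left side is the sum of $d_l$ over descendants of initial thread $\alpha$ in the first $k$ cycles. The strong law for blocks now gives $Eu=0$.

*Step 2: a decomposition.* At the end of block $i-1$, the difference $\Delta(\alpha)-\Delta(j(\alpha))$ depends on that block alone, because $(Px)(\alpha)=(Px)(j(\alpha))$ for all $x$. So for event $l$ in block $i\ge1$,

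$$\tau_l'=B_{i-1}(j_l)+\delta_l,\qquad|\delta_l|\le\text{const}\cdot(\tilde\Lambda_{i-1}+\tilde\Lambda_i), \tag{4.2}$$

where $\delta_l$ is determined by blocks $i-1$ and $i$. The components of $\Delta_k$, for cycles $k$ in block $i$, have the same form.

Let $\hat B_i=B_i-B_0-iEv$. Almost surely $\tilde\Lambda_i=o(i^{1/4})$, and the centered partial sums of $v_i$ and $L_i$ are $O(i^{2/3})$. Hence

$$\tau_l'=c(j_l)\,\tau_l+O(l^{2/3})\quad\text{a.s.} \tag{4.3}$$

Let event $n$ lie in block $i(n)+1$. Then $i(n)/n$ tends to a positive constant, $\tau_n/i(n)\to EL$, and $\bar f_n\to m$, a.s. From block $2$ on, the block sums of $d_l\delta_l$ are stationary, one-dependent and integrable. So (4.1), (4.2) and Step 1 give, for a constant $\gamma_0$,

$$\tau_nG_n=\sum_{i=1}^{i(n)}(i-1)\,u_i\cdot Ev+\sum_{i=1}^{i(n)}u_i\cdot\hat B_{i-1}+\gamma_0\tau_n+\mathcal R_n+o(n)\quad\text{a.s.} \tag{4.4}$$

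Here $\mathcal R_n$ is $(f(Y_n)-\bar f_n)\tau_n'$ plus the sum of $d_l\tau_l'$ over the events $l\le n$ of the current block. In particular, $\mathcal R_n=o(n^{5/4})$.

*Step 3: case (i).* The partial sums of $u_i\cdot\hat B_{i-1}$ form a martingale with variance $O(k^2)$ after $k$ terms. By Doob's inequality, the second sum in (4.4) is $O(n)$ in probability. By Donsker's theorem and summation by parts,
$$k^{-3/2}\sum_{i\le kt}(i-1)\,u_i\cdot Ev\ \Rightarrow\ \int_0^ts\,d(U(s)\cdot Ev)$$
as processes. The limit is continuous, so we may substitute the random index $i(n)$. Dividing (4.4) by $\tau_n^{3/2}$ gives the normal limit.

Now suppose that $f$ does not take the value $m$ and that $G_n$ converges in probability. Replacing $\bar f_n$ by $m$ in the first sum of (4.1) changes it by $o(n)$. The last term of the resulting sum, divided by $n$, must then tend to zero in probability. By (4.3), so must
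$$(f(Y_n)-m)\,\big(c(j_{n+1})-c(j_n)\big).$$
This quantity is nonzero infinitely often, since every lineage has infinitely many events. Its values in block $i$ are determined by blocks $i$ and $i+1$. So for some $\varepsilon>0$ its absolute value exceeds $\varepsilon$ with positive long-run frequency, a.s. By Fatou's lemma it cannot tend to zero in probability, a contradiction.

*Step 4: equal components.* Let $c=c_0\mathbf 1$. The first sum in (4.4) vanishes. The $d_l$ with $l\le n$ in the current block add up to $f(s^\circ)-f(Y_n)$, so (4.3) gives
$$\mathcal R_n=c_0\tau_n(f(s^\circ)-\bar f_n)+o(n^{11/12}).$$
Therefore, for a constant $\gamma$,

$$G_n=\gamma+\tau_n^{-1}\sum_{i=1}^{i(n)}u_i\cdot\hat B_{i-1}+o(1)\quad\text{a.s.} \tag{4.5}$$

We have $\chi=E(u_2\cdot(v_1-Ev))^2$. If $\chi=0$, the sum in (4.5) vanishes and $G_n\to\gamma$ a.s.

In general we use Kurtz and Protter (1991, Theorem 2.2). It implies that if adapted integrands and martingale integrators converge jointly in the Skorohod topology, and the expected quadratic variations are bounded at each time, then the stochastic integrals converge in law as processes. With Donsker's theorem, this gives
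$$k^{-1}\sum_{i\le kt}u_i\cdot\hat B_{i-1}\Rightarrow\int_0^tV\cdot dU .$$
Substituting the random index yields $G_n\Rightarrow\gamma+(EL)^{-1}\int_0^1V\cdot dU$. The same limit holds along the indices $n_k$ of the regenerations. The Itô isometry gives the variance.

*Step 5: $\gamma=m'$.* By (2.1) and (4.1),
$$S_kG_{n_k}=\sum_{i\le k}(H_i+wb_i)+\Psi_k-w\Delta_k+(f(s^\circ)-\bar f_{n_k})\Delta_k(\alpha^*),$$
where $\Psi_k=\sum_{i\le k}\zeta_i\Delta_{i-1}$ is a mean-zero martingale. We have $\Delta_k/S_k\to c_0\mathbf 1$, and $w\mathbf 1=f(s^\circ)-m$ by Lemma 3.2. So the last two terms add up to $o(k)$, and (2.2) gives
$$G_{n_k}=m'+\Psi_k/S_k+o(1)\quad\text{a.s.}$$

Since $\zeta_i\mathbf 1=0$, only differences between components of $\Delta_{i-1}$ enter $\Psi_k$. By (4.2) these are at most a constant times $\max_{l\le i}(|\hat B_l|+\tilde\Lambda_l)$, whose second moment is $O(i)$. Thus $\Psi_k/k$ is bounded in $L^2$, and its limit law has mean zero. By Step 4, that mean is $(\gamma-m')ET$. □

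**Example 4.3.** Two Poisson streams, with rates $\mu_1$ and $\mu_2$ and separate clocks, feed an exponential server of rate $\mu_0$. Let $\rho=(\mu_1+\mu_2)/\mu_0<1$, and let $f$ be the number in system. A type-1 arrival to the empty system is a regeneration. Each arrival descends from the previous one of its type, so $A=I$ and $r=2$, and single cycles serve as blocks.

We consider three parameters at $\theta=0$. In each case the queue length at type-1 arrivals has light-tailed increments and negative drift outside a finite set, uniformly for small $\theta$. So (B3) holds.

A departure belongs to the lineage of the arrival that opened its busy period. A busy period with $N$ customers therefore contributes $N\iota_1-\sum_{i\le N}\iota_i$ to the sum of $d_l$ over lineage 1, where $\iota_i$ indicates that customer $i$ is of type 1. The indicators are i.i.d. with mean $p=\mu_1/(\mu_1+\mu_2)$ and independent of $N$. The contribution has mean zero and variance
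$$p(1-p)\,E[N(N-1)]=\frac{2p(1-p)\rho}{(1-\rho)^3}.$$
Busy periods occur at rate $(\mu_1+\mu_2)(1-\rho)$. Comparing the central limit theorems by cycles and by busy periods gives
$$\frac{Eu(1)^2}{EL}=\frac{2\mu_1\mu_2}{\mu_0(1-\rho)^2}.$$

(a) Multiply the type-1 interarrival times by $e^\theta$. Then $c=(1,0)$, and IPA diverges:
$$G_n/\sqrt{\tau_n}\Rightarrow N\Big(0,\frac{2\mu_1\mu_2}{3\mu_0(1-\rho)^2}\Big).$$

(b) Give them the form $(\theta+(1-\theta)\xi)/\mu_1$ with $\theta\ge0$, which preserves their mean. Wald's identities give $c=0$ and $Ev(1)^2=EL/\mu_1$. So $G_n$ has a nondegenerate limit law, with mean $m'$ and variance $\mu_2/(\mu_0(1-\rho)^2)$.

(c) Multiply the service times by $e^\theta$. Then $v=0$, and $G_n\to m'$ a.s.

The estimator of Theorem 3.3 is strongly consistent, at the root-$n$ rate, in all three cases.

### 4.3 Finite State Spaces

Suppose now that there are finitely many states, that each can be reached from every other, and that every event is active somewhere. Say that $\alpha$ *activates* $\beta$ if some move of $\alpha$ turns $\beta$ from inactive to active. The *components* are the connected components of the resulting undirected graph on events. Every component has an active event in every state, since otherwise none of its events could become active again.

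The next result is related to the cycle decomposition of Best and Darondeau (2009) for persistent transition systems. It allows routing marks and does not use their weak periodicity assumption.

**Theorem 4.4.** Assume (B1) in this finite setting, and choose one event from each component. Then there is a state in which exactly the chosen events are active.

**Proof.** Allow only moves of unchosen events, and take a closed communicating class of states for these moves. Let $\mathcal C$ be the set of unchosen events that are active somewhere in this class. It suffices to show that $\mathcal C$ is empty. Since $\mathcal C$ contains no chosen event, it is enough to show that it is a union of components.

Call a state *good* if it lies in a closed communicating class for $\mathcal C$-moves in which every event of $\mathcal C$ is active somewhere. Good states exist, and $\mathcal C$-moves preserve goodness.

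*Every state is good.* Let $s$ be good, with class $K$, and let $a$ be a move outside $\mathcal C$ that is possible at $s$. By (B1), $a$ is possible throughout $K$, the states of $K\cdot a$ communicate by $\mathcal C$-moves, and every event of $\mathcal C$ is active somewhere in $K\cdot a$.

Let $x$ be any $\mathcal C$-word feasible at $s\cdot a$. We build a $\mathcal C$-word $z$, feasible at $s$, that covers $x$. While some marks of $x$ remain unused, follow a shortest path in $K$ to a state where an event with unused marks is active, and make that event occur with its next mark. The shortest path itself uses no event with unused marks, so the construction succeeds.

By (B1), $z$ is also feasible at $s\cdot a$. By (E), $x$ extends to a $\mathcal C$-word leading from $s\cdot a$ to $s\cdot az=s\cdot za\in K\cdot a$. So every state reachable from $s\cdot a$ by $\mathcal C$-moves leads back to $s\cdot a$ by such moves. Hence $s\cdot a$ is good, and by irreducibility every state is good.

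*Events of $\mathcal C$ activate no others.* If a $\mathcal C$-move from $s$ activated an outside event, that event would stay active along a $\mathcal C$-path back to $s$, where it is inactive.

*Other events activate none in $\mathcal C$.* Suppose an outside move $a$ activates $\beta\in\mathcal C$ at $s$. Extend $a$ to a word leading back to $s$. By the previous paragraph and (B1), a $\mathcal C$-move followed by an outside move can be interchanged with it. So $s\cdot yx=s$ for some $\mathcal C$-word $x$ and some outside word $y$ beginning with $a$.

Since $s\cdot y$ is good, it lies in the class $K$ of $s$. By (B1), the map $t\mapsto t\cdot y$ is defined on all of $K$, takes $K$ into itself, and commutes with $\mathcal C$-moves. It has a periodic point, because $K$ is finite. Every state of $K$ is reachable from that point by $\mathcal C$-moves, so every state of $K$ is periodic. Thus $s\cdot y^k=s$ for some $k\ge1$. But $\beta$ is inactive at $s$ and stays active along $y^k$ after the first move. This contradiction completes the proof. □

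**Corollary 4.5.** Assume (B1)–(B3) in this finite setting, and suppose every lifetime distribution has full support on $(0,\infty)$. Then $r$ is the number of components.

(a) If some state has a single active event, then $G_n\to m'$ a.s. for every $f$.

(b) Suppose no state does, and that $\theta$ acts only by multiplying the lifetimes of one event by $e^\theta$. Then $G_n$ fails to converge in probability for every $f$ that does not take the value $m$. This includes the indicator of any nonempty proper set of states.

**Proof.** Descent never leaves a component, and each component meets $R$. So $r$ is at least the number of components. Full support gives every feasible word positive probability, so every state is visited infinitely often. A visit to a state from Theorem 4.4 leaves one surviving family in each component. The lineages are therefore the components.

By Theorem 4.4, there is one component exactly when some state has a single active event. Part (a) now follows from Theorem 4.2(iii).

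In (b), let $\alpha$ be the scaled event and $j$ its lineage. Then $c$ vanishes on the other lineages, and $v(j)\ge0$. By Theorem 4.4, $\alpha$ is infinitely often the only active event of its component. Its lifetime at such a time has positive derivative and lies on the ancestral line of all later events of the component. So $B_i(j)$ increases infinitely often, and $c(j)>0$. Apply Theorem 4.2(i). For the indicator of a nonempty proper set, $0<m<1$. □

### 4.4 Remarks on the Hypotheses

In the setting of Corollary 4.5(b), consistency of ordinary IPA requires a transition at which all clocks are set afresh, as in the earlier theory. Theorem 3.3 shows that pathwise gradient estimation itself does not.

Three restrictions remain. We use i.i.d. cycles, so the one-dependent cycles of multi-step Harris splitting are not covered. Corollary 2.3 limits the expansion within a cycle through its moment condition, and it excludes parameters at which $Q$ has eigenvalue $1$. Finally, the commuting condition is assumed throughout Sections 3 and 4, and we do not claim that it is necessary.

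## REFERENCES

Best, E., and P. Darondeau. 2009. A Decomposition Theorem for Finite Persistent Transition Systems. *Acta Informatica* 46:237–254.

Cao, X.R. 1995. Event Coupling and Performance Sensitivity Analysis of Generalized Semi-Markov Processes. *Adv. Appl. Prob.* 27:741–769.

Dong, J., B. Light, and X. Tong. 2026. Computing Stationary Equilibria in Measure-Dependent Markov Systems. arXiv:2609.17584.

Glasserman, P. 1991. *Gradient Estimation via Perturbation Analysis.* Norwell: Kluwer.

Glasserman, P. 1993. Regenerative Derivatives of Regenerative Sequences. *Adv. Appl. Prob.* 25:116–139.

Glasserman, P., and P.W. Glynn. 1992. Gradient Estimation for Regenerative Processes. *Proc. 1992 Winter Simulation Conference*, 280–288.

Glasserman, P., J.Q. Hu, and S.G. Strickland. 1991. Strongly Consistent Steady-State Derivative Estimates. *Prob. Eng. Inf. Sci.* 5:391–413.

Glynn, P.W., and M. Olvera-Cravioto. 2019. Likelihood Ratio Gradient Estimation for Steady-State Parameters. *Stochastic Systems* 9:83–100.

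Heidelberger, P., X.R. Cao, M.A. Zazanis, and R. Suri. 1988. Convergence Properties of Infinitesimal Perturbation Analysis Estimates. *Management Science* 34:1281–1302.

Keller, R.M. 1975. A Fundamental Theorem of Asynchronous Parallel Computation. *Lecture Notes in Computer Science* 24:102–112.

Kurtz, T.G., and P. Protter. 1991. Weak Limit Theorems for Stochastic Integrals and Stochastic Differential Equations. *Ann. Prob.* 19:1035–1070.

Moka, S.B., and S. Juneja. 2015. Regenerative Simulation for Queueing Networks with Exponential or Heavier Tail Arrival Distributions. *ACM Trans. Model. Comput. Simul.* 25(4).

Mykland, P., L. Tierney, and B. Yu. 1995. Regeneration in Markov Chain Samplers. *J. Amer. Statist. Assoc.* 90:233–241.

Ni, A. 2025. Path-Kernel Method for Differentiating Unstable Diffusions. arXiv:2503.00718.

Ruelle, D. 2005. Differentiating the Absolutely Continuous Invariant Measure of an Interval Map $f$ with Respect to $f$. *Comm. Math. Phys.* 258:445–453.

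Wang, J., and C.H. Rhee. 2026. Unbiased Derivative Estimation for Stationary Mean of Parameterized Markov Chains. arXiv:2606.11487.
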